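\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Robust time-varying formation at the actuator limit for second-order agents on strongly connected digraphs: Observer-bank method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-varying formation problems are studied for second-order agents with no exponentially unstable mode, compact convex input sets and unknown bounded measurable disturbances. Firstly, a feasibility margin is defined. When it is negative, one constant disturbance defeats every controller, even a centralized one that knows the disturbance. Then, the converse is proved on every strongly connected digraph. When the margin is positive, the formation is reached to any prescribed accuracy, from any prescribed bounded set of initial errors, by agents that exchange no messages and measure only noise-free relative positions. Each agent runs a bank of extended state observers and projects a weighted sum of their outputs onto its input set. A time-scheduled version converges from every initial state without knowledge of the graph or of the disturbance bounds. Furthermore, the threshold is determined for digraphs with a single root. For strongly connected digraphs and uniformly continuous disturbances, the inputs are shown to approach those of least weighted energy as the bank grows, which identifies the dynamics of the formation center. Finally, on a planar directed ring of $N$ double integrators with disc constraints, saturated proportional-derivative feedback is shown to need at least $1/\sin(\pi/N)$ times the threshold input.
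\end{abstract}

\section{Introduction}\label{section1}

Formation control asks a group of vehicles to keep a prescribed shape by means of information about their neighbors. Consensus protocols give a common framework for this task \cite{ren07}, and they also cover shapes that change with time \cite{dong15}. Since the agents cannot follow every moving shape, a time-varying formation design starts from a feasibility condition. It then supplies a protocol and describes the formation center, that is, the common motion of the group.

Wind and other external forces act differently on different agents and deform the shape. Wang, Xi, He and Liu \cite{source} compensated such disturbances with an extended state observer (ESO) \cite{han09,gao03} in each agent, and described how the compensation enters the formation center function. Their observer is driven by the agent's absolute position and velocity. Their inputs are unconstrained, so their feasibility condition is kinematic and does not involve the disturbances. Stoorvogel {\it et al}.\ \cite{ssn26} attenuated bounded disturbances on arbitrary digraphs by adaptive protocols that use only relative measurements, again with unconstrained inputs.

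A real vehicle must pay for both the maneuver and the compensation out of a limited thrust. Bounded consensus protocols for undisturbed agents were given in \cite{ren08,su13}, and graph-independent ones that exchange controller variables in \cite{scalefree}. Uncertain second-order agents with input constraints on digraphs were treated in \cite{wzw23}, under sufficient conditions and with feedback from each agent's own velocity. For single integrators on an undirected tree, Bautista Villar {\it et al}.\ \cite[Section III-E]{bautista} observed that gradient descent at full speed tolerates all disturbances that fit in a disc of radius smaller than the speed limit. These results leave a basic question open. Exactly which time-varying formations can be held against given disturbances with given actuators, and how much is lost when sensing is relative and one-way and no messages are exchanged?

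There are reasons to expect a large loss. A digraph offers no gradient structure, and on a directed ring the usual saturated feedback points almost sideways (Example \ref{ex2}). Treating each of the $n$ coordinates separately wastes a factor $\sqrt n$ of a Euclidean input bound. Messages cannot be reliably encoded in motion either, since near the actuator limit the disturbances can jam a link completely (Example \ref{ex3}).

This paper shows that on strongly connected digraphs nothing is lost. The single ESO is replaced by a bank of ESOs with dyadic bandwidths and slowly decreasing weights. The bank has a very large gain at low frequencies, and almost no phase lag wherever its gain is not small. Its product with a directed Laplacian is therefore nearly passive, and the defect is absorbed by the feasibility margin. Several ingredients are borrowed. Geometric ladders of poles are the classical approximation of fractional-order filters \cite{oustaloup}. The interplay between phase lag and directed Laplacians is studied in \cite{cao10,wcq24}. The slow loop is a low-gain design in the sense of \cite{lin99}. Agreement on a point common to several convex sets is treated, with communication, in \cite{nop10}, and variational descriptions of the steady states of passive networks appear in \cite{bza14}.

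The paper makes three contributions, all for agents with no exponentially unstable mode and with noise-free measurements. Firstly, it gives a feasibility condition that is necessary for every controller and, apart from the boundary case of zero margin, sufficient without communication on every strongly connected digraph (Theorems \ref{thm1}--\ref{thm3}). The dimension is arbitrary, the compact convex input sets may differ between agents, and the disturbances need only be bounded and measurable. The author knows of no earlier result of this kind on general strongly connected digraphs. Secondly, it determines the threshold for digraphs with a single root (Theorem \ref{thm4}). For consensus with equal Euclidean bounds it determines the threshold on every digraph with a spanning tree: the critical ratio of input bound to disturbance bound is $1$ if the digraph is strongly connected and $2$ otherwise (Corollary \ref{cor1}). Thirdly, on strongly connected digraphs and for uniformly continuous disturbances, it shows that the formation center is driven by an explicit projection, up to a residual that is small in mean square (Theorem \ref{thm5}).

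Section \ref{section2} describes the problem and the protocol. Section \ref{section3} derives the feasibility condition. Section \ref{section4} presents the design and proves sufficiency. Section \ref{section5} treats the formation center. Section \ref{section6} works out three examples, and Section \ref{section7} concludes.

\medskip
\noindent{\it Notations:} $|\cdot|$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product, $\|\cdot\|_p$ is the $L^p$ norm in time, and $\D=d/dt$. An interval $I$ has length $|I|$ and indicator $\mathbf 1_I$. The nearest-point map onto a closed convex set $\U$ is $\Proj_{\U}$. For $x=(x_1,\dots,x_N)$ with $x_i\in\R^n$, put $\rad(x)=\min_a\max_i|x_i-a|$. A transfer function or Fourier multiplier written before a signal denotes the corresponding operator on signals defined on $\R$. Relations that involve inputs or disturbances hold almost everywhere.

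\section{Problem description}\label{section2}

Consider $N\ge2$ agents in $\R^n$ with the dynamics
\begin{equation}\label{plant}
\dot p_i=v_i,\qquad \dot v_i=\alpha_pp_i+\alpha_vv_i+u_i+\omega_i,\qquad u_i(t)\in\U_i,\quad \omega_i(t)\in\Omega_i .
\end{equation}
Each $\U_i$ is nonempty, compact and convex, and each $\Omega_i$ is compact and contains $0$. Measurable inputs and disturbances with values in these sets are called admissible. Throughout, $\alpha_p\le0$ and $\alpha_v\le0$. Otherwise $\chi_0(s)=s^2-\alpha_vs-\alpha_p$ has a root with positive real part, and bounded inputs cannot remove large initial errors.

The formation is given by $C^2$ position offsets $f_i(t)$, with velocity offsets $\dot f_i(t)$, so the kinematic condition of \cite{source} holds exactly. The functions $g_i=\chi_0(\D)f_i$ are assumed bounded and uniformly continuous. With $\xi_i=p_i-f_i$, system (\ref{plant}) reads
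\begin{equation}\label{xi}
\chi_0(\D)\xi_i=u_i+d_i,\qquad d_i=\omega_i-g_i .
\end{equation}
Let $R$ and $\bar d$ be constants such that $|u_i|\le R$ and $|d_i|\le\bar d$ for all admissible signals. The formation error is
\[
\Delta(t)=\max_{i,j}\big|\big(\xi_i(t)-\xi_j(t),\ \dot\xi_i(t)-\dot\xi_j(t)\big)\big| .
\]

The sensing digraph $G$ has an edge from $j$ to $i$, with weight $w_{ij}>0$, when agent $i$ measures agent $j$. Otherwise $w_{ij}=0$. An agent that has neighbors scales its weights so that $\sum_jw_{ij}=1$. The Laplacian acts by $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$. A root is a node with a directed path to every other node, and $G$ has a spanning tree if it has a root.

\begin{lem}\label{lem1}
If $G$ is strongly connected, there are $\pi_i>0$ with $\sum_i\pi_i=1$ and a finite $\Lambda\ge1$ such that, for all real or complex $x$, $\sum_i\pi_i(Lx)_i=0$ and
\begin{gather}
\re\sum_i\pi_i\ip{(Lx)_i}{x_i}=\frac12\sum_{i,j}\pi_iw_{ij}|x_i-x_j|^2,\label{dirichlet}\\
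\max_i\Big|x_i-\sum_j\pi_jx_j\Big|\le\Lambda\sum_i\pi_i|(Lx)_i| .\label{Lambda}
\end{gather}
\end{lem}

\begin{proof}
Take the stationary distribution of the irreducible stochastic matrix $[w_{ij}]$. Both identities follow from $\sum_i\pi_iw_{ij}=\pi_j$. The two sides of (\ref{Lambda}) are seminorms that vanish exactly when all $x_i$ are equal.
\end{proof}

A protocol is called \emph{communication-free} if each $u_i(t)\in\U_i$ is determined by $t$ and by the relative states $(p_i-p_j,v_i-v_j)$ of the neighbors $j$ of agent $i$ up to time $t$. Only protocols with well-posed closed loops are considered.

\begin{df}\label{def1}
The formation is \emph{robustly reachable} if for all $r,\varepsilon>0$ there are a communication-free protocol and a time $t_\varepsilon$ such that $\Delta(t)\le\varepsilon$ for all $t\ge t_\varepsilon$, all initial states with $\Delta(0)\le r$ and all admissible disturbances.
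\end{df}

Boundedness of the absolute states is not required, because a disturbance common to all agents is invisible in relative measurements.

The protocol proposed here uses only the relative position signal $e_i=(L\xi)_i$. Its parameters are a rate $\kappa\in(0,1]$ and an integer $\ell\ge2$. Write $\chi(s)=\chi_0(s+\kappa)=s^2+a_1s+a_0$ and $M=\ell^3$, and define the bandwidths and weights
\[
\sigma_k=2^{\ell+k},\qquad b_k=\ell^{-1}2^{\ell-k/\ell^2}.
\]
For $k=1,\dots,M$, agent $i$ runs from zero initial state the ESO
\begin{equation}\label{eso}
\left\{\begin{aligned}
\dot{\hat p}_{ik}&=\hat v_{ik}+\beta_{1k}(e_i-\hat p_{ik}),\\
\dot{\hat v}_{ik}&=z_{ik}-a_0e_i-a_1\hat v_{ik}+\beta_{2k}(e_i-\hat p_{ik}),\\
\dot z_{ik}&=\sigma_k^3(e_i-\hat p_{ik}),
\end{aligned}\right.
\end{equation}
where $\beta_{1k}=3\sigma_k-a_1$ and $\beta_{2k}=3\sigma_k^2-a_1\beta_{1k}$. It applies the input
\begin{equation}\label{protocol}
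u_i=\Proj_{\U_i}(\zeta_i),\qquad \zeta_i=-\sum_{k=1}^Mb_kz_{ik}.
\end{equation}
The closed loop is globally Lipschitz in the state, so it has unique solutions for all time. The extended state estimated by (\ref{eso}) is $\eta_i=\chi(\D)e_i$, the total departure of $e_i$ from the stable dynamics $\chi(\D)e_i=0$.

The transfer function of the bank is
\[
H(s)=\sum_{k=1}^Mb_kQ(s/\sigma_k),\qquad Q(s)=(1+s)^{-3}.
\]
Its impulse response is nonnegative, with integral $\Gamma=\sum_kb_k$ and first moment $3\sum_kb_k/\sigma_k$. All weights are at most $2^\ell/\ell$, and the first $\ell^2$ of them are at least $2^{\ell-1}/\ell$. Hence
\begin{equation}\label{Gamma}
2^\ell\le\Gamma\le8^\ell,\qquad \sum_kb_k/\sigma_k\le1/\ell .
\end{equation}

\begin{lem}\label{lem2}
Let the observers start at time $t_s$, and set $\eta_i=0$ before $t_s$. Then $\zeta_i=\zeta_i^0-H\eta_i$, where $|\zeta_i^0(t)|\le C_\alpha\Delta(t_s)2^{-\ell}/\ell$ for $t\ge t_s+1$, and $C_\alpha$ depends only on $\alpha_v$.
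\end{lem}

\begin{proof}
Take $t_s=0$ and drop the indices. From (\ref{eso}), $(\D^2+3\sigma\D+3\sigma^2)(e-\hat p)=\eta-z$, and so $(\D+\sigma)^3z=\sigma^3\eta$. The initial values are $z(0)=0$, $\dot z(0)=\sigma^3e(0)$ and $\ddot z(0)=\sigma^3(\dot e(0)-\beta_1e(0))$. Thus $z-Q(s/\sigma)\eta$ equals
\[
\sigma^3\exp(-\sigma t)\Big[e(0)t+\big(\dot e(0)+(a_1-\sigma)e(0)\big)t^2/2\Big].
\]
For $t\ge1$ this is at most a constant times $\Delta(0)\sigma^4\exp(-\sigma)$. Now use $b_k\le\sigma_k$, $\sigma^5\exp(-\sigma)\le7!\,\sigma^{-2}$ and $\sum_k\sigma_k^{-2}\le4^{-\ell}\le2^{-\ell}/\ell$.
\end{proof}

Three problems are addressed below: (i) finding the condition under which a formation is robustly reachable; (ii) choosing $\kappa$ and $\ell$ so that protocol (\ref{protocol}) reaches it; (iii) determining the motion of the formation center.

\section{Formation feasibility conditions}\label{section3}

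This section defines the feasibility margin and shows that no controller can succeed when it is negative.

By (\ref{xi}), the shape is held only if all the vectors $u_i+d_i$ coincide. Their common value must lie in
\[
\mathcal A(d)=\bigcap_{i=1}^N(\U_i+d_i).
\]
Let $h_i(y)=\max_{v\in\U_i}\ip yv$ be the support function of $\U_i$, and define
\begin{gather}
m(d)=\min\Big\{\sum_i\big(h_i(y_i)+\ip{y_i}{d_i}\big):\ \sum_iy_i=0,\ \sum_i|y_i|=1\Big\},\label{margin}\\
m_f=\liminf_{t\to\infty}\ \min_{\omega\in\Omega_1\times\dots\times\Omega_N}m\big(\omega-g(t)\big).\label{mf}
\end{gather}
The number $m_f$ is the \emph{feasibility margin} of the formation. It does not depend on the graph.

\begin{lem}\label{lem3}
$\mathcal A(d)$ is nonempty if and only if $m(d)\ge0$. If every $\U_i$ is the ball $\{|u|\le\bar u\}$ and every $\Omega_i$ is the ball $\{|\omega|\le\bar\omega\}$, then
\begin{equation}\label{balls}
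m_f=\bar u-\bar\omega-\limsup_{t\to\infty}\rad(g(t)).
\end{equation}
\end{lem}

\begin{proof}
If $a\in\mathcal A(d)$, the sum in (\ref{margin}) is at least $\sum_i\ip{y_i}a=0$. If $\mathcal A(d)$ is empty, the compact convex set $\prod_i(\U_i+d_i)$ misses the subspace $\{(a,\dots,a)\}$. Strict separation then gives a vector $y$ with $\sum_iy_i=0$ that makes the sum negative.

For balls, the minimum in (\ref{mf}) is $\bar u-\bar\omega-\max_y\sum_i\ip{y_i}{g_i(t)}$, with $y$ constrained as in (\ref{margin}). By duality, this maximum is the distance from $g(t)$ to the same subspace in the norm $\max_i|x_i|$, which is $\rad(g(t))$.
\end{proof}

\begin{thm}\label{thm1}
If $m_f<0$, there are a constant admissible disturbance and a number $\varepsilon_0>0$ such that $\limsup_{t\to\infty}\Delta(t)\ge\varepsilon_0$ for all initial states and all admissible inputs.
\end{thm}

\begin{proof}
Take times $t_j\to\infty$ that realize the lower limit in (\ref{mf}). Along a subsequence the minimizing pairs converge to some $(\omega,y)$, and we use this $\omega$ as the disturbance. Since $g$ is bounded and uniformly continuous, there is $\tau>0$ such that, for large $j$,
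\[
\sum_i\big(h_i(y_i)+\ip{y_i}{\omega_i-g_i(t)}\big)\le m_f/2,\qquad t\in[t_j,t_j+\tau].
\]
The scalar $q=\sum_i\ip{y_i}{\xi_i}$ therefore satisfies $\chi_0(\D)q\le m_f/2$ on these intervals, whatever the inputs are. Also $|q|\le\Delta$, because $\sum_iy_i=0$ and $\sum_i|y_i|=1$. Let $\vartheta\ge0$ be a smooth function supported in $(0,\tau)$ with integral $1$. Multiplying by $\vartheta(t-t_j)$ and integrating by parts gives
\begin{equation}\label{test}
|m_f|/2\le\|\chi_0(-\D)\vartheta\|_1\max_{t_j\le t\le t_j+\tau}\Delta(t),
\end{equation}
which proves the theorem.
\end{proof}

\section{Robust time-varying formation design}\label{section4}

This section gives the design procedure and proves that it succeeds on strongly connected digraphs whenever $m_f>0$. A global version and the remaining digraphs with a spanning tree are treated afterwards. The constant $C$ below is that of Lemma \ref{lem6} and depends only on $\alpha_p$ and $\alpha_v$.

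\medskip
\noindent{\it Observer-Bank Design Algorithm}

Step 1: Check that $m_f>0$. Choose $\mu\in(0,m_f)$ and $t_0\ge1$ such that $m(d(t))\ge\mu$ for all $t\ge t_0$ and all admissible disturbances. Put $B=R+\bar d+\mu$.

Step 2: From (\ref{xi}), find a bound $r_0$ for $\Delta$ on $[0,t_0]$ that holds for all admissible inputs and disturbances when $\Delta(0)\le r$.

Step 3: Choose $\kappa\in(0,1]$ and then $\ell$ such that
\begin{equation}\label{design}
C\kappa r_0\le\mu,\qquad \ell\ge\frac{CB}\mu,\qquad 2^\ell\ge\frac{C\Lambda B^2}{\kappa\mu^2}.
\end{equation}

Step 4: Increase $\ell$ until $C\Lambda B^22^{-\ell}/(\mu\kappa^2)\le\varepsilon/2$.

\begin{thm}\label{thm2}
Let $G$ be strongly connected and $m_f>0$. With the parameters of Steps 1--3, protocol (\ref{protocol}) guarantees, for $\Delta(0)\le r$, all admissible disturbances and all $t\ge t_0$,
\begin{equation}\label{estimate}
\Delta(t)\le C(1+t-t_0)e^{-\kappa(t-t_0)}\Delta(t_0)+\frac{C\Lambda B^2}{\mu\kappa^2}\,2^{-\ell}.
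\end{equation}
In particular, the formation is robustly reachable.
\end{thm}

The proof uses three lemmas, in which $G$ is strongly connected. The first shows that $HL$ is nearly passive, with constants that do not depend on the graph.

It relies on the Mikhlin multiplier theorem \cite[Theorem 6.2.7]{grafakos} in the following form. If $\Theta\in C^1(\R\setminus\{0\})$ and $|\Theta(\nu)|+|\nu\Theta'(\nu)|\le A$, then for $1<p<\infty$ the multiplier $\Theta$ has norm at most $C_{\rm M}A\max\{p,(p-1)^{-1}\}$ on $L^p(\R)$, where $C_{\rm M}$ is an absolute constant. If $\Theta$ maps real signals to real signals, the same bound holds for $\R^n$-valued signals. To see this, apply the scalar bound to $\ip\theta y$ and average its $p$th power over unit vectors $\theta$.

\begin{lem}\label{lem4}
There are absolute constants $C_0$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$, and let $\psi=(\psi_1,\dots,\psi_N)$ be measurable, vanish outside an interval of length at most $1$, and satisfy $|\psi_i|\le B$. Put $y=HL\psi$ and $Y=\sum_i\pi_i\|y_i\|_1$. Then
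\begin{equation}\label{passive}
-\sum_i\pi_i\int\ip{y_i}{\psi_i}\,dt\le\frac{C_0B(B+Y)}\ell .
\end{equation}
\end{lem}

\begin{proof}
Firstly, consider the frequency response. Write $H$ for $H(\ii\nu)$ and $H'$ for its derivative in $\nu$. Fix $\nu\ne0$. Let $q$ be the least $k\in\{1,\dots,M\}$ with $\sigma_k\ge|\nu|$, or $q=M+1$ if there is none, and put $S=\sum_{k=q}^Mb_k\ge0$. For real $x\ne0$,
\[
|Q(\ii x)-1|\le3|x|,\qquad |Q(\ii x)|\le|x|^{-1},\qquad \Big|x\frac{d}{dx}Q(\ii x)\Big|\le3\min\{|x|,|x|^{-1}\}.
\]
We have $|\nu|/\sigma_k\le2^{q-k}$ for $q\le k\le M$, and $\sigma_k/|\nu|\le2^{k-q+1}$ for $k<q$. Since also $b_k\le2^{|k-q|/4}b_q$, summing geometric series gives $|H-S|+|\nu H'|\le C_1b_q$ with $C_1$ absolute. The bounds $b_k-b_{k+1}\le b_k/\ell^2$ and $b_{M+1}\le1/\ell$ give $b_q\le(S+\ell)/\ell^2$. Therefore
\begin{equation}\label{flat}
|H-S|+|\nu H'|\le C_1(S+\ell)/\ell^2 .
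\end{equation}
Choose $\ell_0\ge2$ with $\ell_0^2\ge2C_1$. Then (\ref{flat}) yields $\re H\ge-C_1/\ell$ and $|H+\ell|\ge(S+\ell)/2$. Define
\[
\Theta=\frac{\ii\,\ell^2\im H}{H+\ell}.
\]
By (\ref{flat}), $|\Theta|\le2C_1$ and $|\nu\Theta'|\le4C_1$. Moreover $\Theta(-\nu)=\overline{\Theta(\nu)}$, so $\Theta$ maps real signals to real signals. The identity $H=\re H+\ell^{-1}\Theta+\ell^{-2}\Theta H$ gives
\begin{equation}\label{split}
y=(\re H)L\psi+\ell^{-1}\Theta L\psi+\ell^{-2}\Theta y .
\end{equation}

Next, insert (\ref{split}) in $\sum_i\pi_i\int\ip{y_i}{\psi_i}\,dt$. By Plancherel's theorem, (\ref{dirichlet}) and $\re H\ge-C_1/\ell$, the first term contributes at least
\[
-\frac{C_1}{2\ell}\sum_{i,j}\pi_iw_{ij}\|\psi_i-\psi_j\|_2^2\ge-\frac{2C_1B^2}\ell .
\]
The second term contributes at least $-4C_1B^2/\ell$, since $\|\psi_i\|_2\le B$ and $\|(L\psi)_i\|_2\le2B$.

For the third term take $p=\ell/(\ell-1)$. By (\ref{Gamma}), $\|y_i\|_\infty\le2B\,8^\ell$, and hence
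\[
\|y_i\|_p\le\|y_i\|_1^{1-1/\ell}\|y_i\|_\infty^{1/\ell}\le16\big(\|y_i\|_1+B\big).
\]
H\"older's inequality, the multiplier theorem and $\|\psi_i\|_\ell\le B$ now give
\[
\ell^{-2}\Big|\int\ip{\Theta y_i}{\psi_i}\,dt\Big|\le\ell^{-2}\cdot6C_{\rm M}C_1\ell\cdot16\big(\|y_i\|_1+B\big)B .
\]
Adding the three contributions proves (\ref{passive}).
\end{proof}

Now separate the common motion from the disagreement. Define the formation center function $c$, the disagreement states $\varphi_i$ and the signals $\psi_i$ by
\[
c=\sum_i\pi_i\xi_i,\qquad \varphi_i=(\xi_i-c,\ \dot\xi_i-\dot c),\qquad \psi_i=u_i+d_i+K\varphi_i,
\]
where $K=[\kappa^2-\alpha_v\kappa,\ 2\kappa]\otimes I_n$ represents the polynomial $\chi-\chi_0$. Note that $\max_i|\varphi_i|\le\Delta\le2\max_i|\varphi_i|$. With $\bar\psi=\sum_i\pi_i\psi_i=\sum_i\pi_i(u_i+d_i)$, equation (\ref{xi}) gives
\begin{equation}\label{decomp}
\chi_0(\D)c=\bar\psi,\qquad \chi(\D)(\xi_i-c)=\psi_i-\bar\psi,\qquad \eta=L\psi .
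\end{equation}
The forcing $\psi_i-\bar\psi$ need not be small pointwise, since the disturbances may jump at any moment. The next lemma shows that its integrals over short intervals are exponentially small in $\ell$.

\begin{lem}\label{lem5}
Let $\mu>0$, $B=R+\bar d+\mu$ and $\ell\ge\max\{\ell_0,4C_0B/\mu\}$. Let the observers start at $t_s$, and let $I=[t_1,t_2]$ with $t_1\ge t_s$ and $|I|\le1$. Suppose that $|K\varphi_i|\le\mu/2$ on $[t_s,t_2]$. Suppose also that on $I$ the inputs obey (\ref{protocol}), $m(d(t))\ge\mu$ and $|\zeta_i^0|\le B/\ell$. Put $y=HL(\mathbf 1_I\psi)$, $Y=\sum_i\pi_i\|y_i\|_1$ and $\rho_i=\zeta_i+y_i$. Then, with an absolute constant $C_2$,
\begin{gather}
\int_I|\rho_i|\,dt\le\frac{7B}\ell,\qquad Y\le\frac{C_2B^2}\mu\Big(|I|+\frac1\ell\Big),\label{Ybound}\\
\Big|\int_I(\psi_i-\bar\psi)\,dt\Big|\le\delta:=\frac{2C_2\Lambda B^2}\mu\,2^{-\ell}.\label{cancel}
\end{gather}
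\end{lem}

\begin{proof}
On $[t_s,t_2]$ we have $|\psi_i|\le B$ and $|\eta_i|\le2B$. The impulse response of $H$ has first moment at most $3/\ell$. So if a signal bounded by $2B$ vanishes after some time, its image under $H$ has $L^1$ norm at most $6B/\ell$ after that time. On $I$ we have $\rho_i=\zeta_i^0-H(\mathbf 1_{[t_s,t_1]}\eta_i)$, which gives the first bound in (\ref{Ybound}). In the same way, $\int_{t_2}^\infty|y_i|\,dt\le6B/\ell$, while $y_i=0$ before $t_1$.

For every $v\in\U_i$, the inequality $|\zeta_i-u_i|\le|\zeta_i-v|$ implies $\ip{\zeta_i}{u_i}\ge\ip{\zeta_i}v-R^2/2$. Substituting $\zeta_i=\rho_i-y_i$ and maximizing over $v$ gives
\[
-\ip{y_i}{u_i}\ge h_i(-y_i)-R^2/2-2R|\rho_i| .
\]
The vectors $-\pi_iy_i(t)$ sum to zero by Lemma \ref{lem1}. Hence (\ref{margin}) and homogeneity give
\[
\sum_i\pi_i\big(h_i(-y_i)-\ip{y_i}{d_i}\big)\ge\mu\sum_i\pi_i|y_i| .
\]
Together with $|K\varphi_i|\le\mu/2$, these inequalities show that on $I$
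\[
-\sum_i\pi_i\ip{y_i}{\psi_i}\ge\frac\mu2\sum_i\pi_i|y_i|-\frac{B^2}2-2B\sum_i\pi_i|\rho_i| .
\]
Integrate over $I$ and apply Lemma \ref{lem4} to $\mathbf 1_I\psi$. The result is
\[
\frac\mu2\Big(Y-\frac{6B}\ell\Big)-\frac{B^2|I|}2-\frac{14B^2}\ell\le\frac{C_0B(B+Y)}\ell .
\]
Since $C_0B/\ell\le\mu/4$, the second bound in (\ref{Ybound}) holds with $C_2=4(C_0+17)$.

Finally, $\int_\R y_i\,dt=\Gamma\int_I(L\psi)_i\,dt$. Thus the vector $x=\int_I\psi\,dt$ satisfies $\sum_i\pi_i|(Lx)_i|\le Y/\Gamma$, and (\ref{cancel}) follows from (\ref{Lambda}), (\ref{Gamma}) and (\ref{Ybound}).
\end{proof}

\begin{lem}\label{lem6}
There is a constant $C$, depending only on $\alpha_p$ and $\alpha_v$, with the following property. Let $d$ in (\ref{xi}) be any measurable signal with $|d_i|\le\bar d$, and let $\mu>0$ and $B=R+\bar d+\mu$. Let the observers start at $t_s$, and let $t_s+1\le t_0<T\le\infty$. Suppose that on $[t_s,t_0]$ the inputs are admissible and $\Delta\le r_0$, and that on $[t_0,T)$ the inputs obey (\ref{protocol}) and $m(d(t))\ge\mu$. If (\ref{design}) holds, then (\ref{estimate}) holds on $[t_0,T)$, and the conclusions of Lemma \ref{lem5} hold for every $I\subset[t_0,T)$ with $|I|\le1$.
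\end{lem}

\begin{proof}
Firstly, consider the transition matrix $\Phi(t)$ of $\chi(\D)x=0$. The solutions are $x=e^{-\kappa t}x_0(t)$ with $\chi_0(\D)x_0=0$, and
\[
K(x,\dot x)=e^{-\kappa t}\big(2\kappa\dot x_0-(\kappa^2+\alpha_v\kappa)x_0\big).
\]
Unless $\alpha_p=\alpha_v=0$, both $x_0$ and $\dot x_0$ are bounded. If $\alpha_p=\alpha_v=0$, then $\dot x_0$ is constant and $\kappa^2(1+t)e^{-\kappa t}\le2\kappa$. In either case there is $C_3$, depending only on $\alpha_p$ and $\alpha_v$, such that
\begin{equation}\label{lowgain}
\|\Phi(t)\|+\|\dot\Phi(t)\|\le C_3(1+t)e^{-\kappa t},\qquad \|K\Phi(t)\|\le C_3\kappa\qquad(t\ge0).
\end{equation}
In particular, $\|K\|\le C_3\kappa$.

Conditions (\ref{design}) imply $r_02^{-\ell}\le\mu/C^2$. For $C$ large they therefore give $|\zeta_i^0|\le B/\ell$ after $t_0$, by Lemma \ref{lem2}. They also give $\ell\ge\max\{\ell_0,4C_0B/\mu\}$ and $C_3\kappa r_0\le\mu/8$, so that $|K\varphi_i|\le\mu/8$ on $[t_s,t_0]$.

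Next, let $t\in[t_0,T)$ be such that $\max_i|K\varphi_i|\le\mu/2$ on $[t_s,t]$. Then (\ref{cancel}) holds on every subinterval of $[t_0,t]$ of length at most $1$. By (\ref{decomp}),
\[
\varphi_i(t)-\Phi(t-t_0)\varphi_i(t_0)=\int_{t_0}^t\Phi(t-s)\big(0,\ \psi_i(s)-\bar\psi(s)\big)\,ds .
\]
Cut $[t_0,t]$ at the points $t-1,t-2,\dots$ and integrate by parts on each piece. By (\ref{cancel}) and (\ref{lowgain}),
\begin{equation}\label{forced}
|\varphi_i(t)-\Phi(t-t_0)\varphi_i(t_0)|\le2C_3\delta\sum_{j\ge0}(2+j)e^{-\kappa j}\le C_4\delta/\kappa^2,
\end{equation}
where $C_4$ depends only on $C_3$. Consequently $|K\varphi_i(t)|\le C_3\kappa r_0+C_3C_4\delta/\kappa$, and for $C$ large this is at most $\mu/4$ by (\ref{design}).

By continuity, $\max_i|K\varphi_i|$ never reaches $\mu/2$ on $[t_0,T)$. Hence Lemma \ref{lem5} and (\ref{forced}) apply on the whole of $[t_0,T)$. Estimate (\ref{estimate}) follows from (\ref{lowgain}), (\ref{forced}) and $\Delta\le2\max_i|\varphi_i|$.
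\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Apply Lemma \ref{lem6} with $t_s=0$ and $T=\infty$. The first term in (\ref{estimate}) tends to zero uniformly because $\Delta(t_0)\le r_0$, and Step 4 makes the second term at most $\varepsilon/2$.
\end{proof}

\begin{rem}
The graph enters the design only through a lower bound on $\ell$. With the other data fixed, $\ell$ grows like $\log(\Lambda/\varepsilon)$, so the number $\ell^3$ of observers per agent is polylogarithmic in $\Lambda/\varepsilon$. The largest bandwidth $2^{\ell+\ell^3}$ is very large. The parameters were chosen to settle reachability, and they are not proposed as a tuning for noisy sensors.
\end{rem}

All knowledge of the graph, the margin and the initial errors can be removed by a fixed schedule. Put $T_0=2$ and $T_{j+1}=T_j^4$. Before $T_0$ use $u_i=\Proj_{\U_i}(0)$. On $[T_j,T_{j+1})$ use (\ref{protocol}) with
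\begin{equation}\label{schedule}
\kappa=T_j^{-3},\qquad \ell=T_j,\qquad\text{observers started from zero at time }T_j-1 .
\end{equation}
Agent $i$ then needs only $e_i$, its own set $\U_i$, the damping constants and the time.

\begin{thm}\label{thm3}
Let $G$ be strongly connected and $m_f>0$. Under schedule (\ref{schedule}), $\Delta(t)\to0$ for every initial state and every admissible disturbance. The convergence is uniform over the disturbances and over bounded sets of initial errors.
\end{thm}

\begin{proof}
Fix $\mu\in(0,m_f)$ and a bound on $\Delta(0)$. Below, $A$ denotes constants that are independent of $j$ and of the disturbance. The right side of (\ref{xi}) is bounded, so $\Delta(t)\le A(1+t)^2$. For all large $j$, Lemma \ref{lem6} therefore applies with $t_s=T_j-1$, $t_0=T_j$, $T=T_{j+1}$ and $r_0=A(1+T_j)^2$. It gives
\begin{equation}\label{epoch}
\Delta(t)\le C(1+t-T_j)e^{-(t-T_j)/T_j^3}\Delta(T_j)+AT_j^62^{-T_j},\qquad T_j\le t\le T_{j+1}.
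\end{equation}
Since $(T_{j+1}-T_j)/T_j^3\ge T_j-1$, it follows that $\Delta(T_{j+1})\le AT_j^62^{-T_j}$. Insert this in (\ref{epoch}) for the next interval and use $(1+s)e^{-\kappa s}\le2/\kappa$. On $[T_{j+1},T_{j+2}]$ we obtain
\[
\Delta(t)\le A\big(T_j^{18}2^{-T_j}+T_{j+1}^62^{-T_{j+1}}\big),
\]
which tends to zero.
\end{proof}

If $G$ has a spanning tree but is not strongly connected, the roots cannot see the other agents, and the condition changes. Let $\mathcal R$ be the set of roots, and number the agents so that $1\in\mathcal R$. For a nonempty set $\mathcal S$ of agents and a nonempty compact set $\Omega$, define
\[
m_1(\mathcal S,\Omega)=\liminf_{t\to\infty}\ \max_{v\in\U_1}\ \min\big[h_k(y)+\ip y{\omega_k-g_k(t)-v-\omega_0+g_1(t)}\big],
\]
where the minimum is over $k\in\mathcal S$, $|y|=1$, $\omega_k\in\Omega_k$ and $\omega_0\in\Omega$.

\begin{thm}\label{thm4}
Let $G$ have a spanning tree and not be strongly connected.
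\begin{itemize}
\item[(a)] If $m_1(\{2,\dots,N\},\Omega_1)>0$, the formation is robustly reachable.
\item[(b)] If $m_1(\{1,\dots,N\}\setminus\mathcal R,\ \bigcap_{i\in\mathcal R}\Omega_i)<0$, it is not robustly reachable.
\end{itemize}
When the root is unique, the two margins coincide.
\end{thm}

\begin{proof}
(a) By uniform continuity of $g$, there are $\mu>0$, $t_0\ge1$ and a piecewise constant function $v(t)\in\U_1$ for which the inner minimum is at least $2\mu$ for all $t\ge t_0$. Let agent $1$ apply $v(t)$, and let the other agents apply (\ref{protocol}). For the analysis, regard agent $1$ as having the input set $\{0\}$ and the signal $d_1=v+\omega_1-g_1$. Then, whenever $\sum_iy_i=0$,
\[
\sum_i\big(h_i(y_i)+\ip{y_i}{d_i}\big)=\sum_{k\ge2}\big(h_k(y_k)+\ip{y_k}{d_k-d_1}\big)\ge2\mu\sum_{k\ge2}|y_k|\ge\mu\sum_i|y_i| .
\]
Thus $m(d(t))\ge\mu$ for $t\ge t_0$. The projection onto $\{0\}$ ignores its argument, so the trajectories are unchanged if agent $1$ is assigned the weights $w_{1k}=1/(N-1)$ for $k\ge2$. The resulting digraph is strongly connected, and Lemma \ref{lem6} applies as in the proof of Theorem \ref{thm2}.

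(b) Let the margin be $-3\gamma<0$. Choose $\tau>0$ such that each $g_i$ varies by at most $\gamma/2$ on intervals of length $\tau$, and take $\vartheta$ as in the proof of Theorem \ref{thm1}. Fix any communication-free protocol and start from $\xi=\dot\xi=0$. Every neighbor of a root is a root. Hence, if all roots receive the same constant disturbance $\omega_0$, their measurements and the input $u_1(t)$ depend neither on $\omega_0$ nor on the other disturbances.

There are arbitrarily large times $t'$ at which the max-min is at most $-2\gamma$. By convexity, $v=\int\vartheta(t-t')u_1(t)\,dt$ lies in $\U_1$. Choose $k$, $y$, $\omega_k$ and $\omega_0$ that attain the inner minimum for this $v$. Apply $\omega_0$ to all roots, $\omega_k$ to agent $k$ and zero to the others. The scalar $q=\ip y{\xi_k-\xi_1}$ then satisfies $\int\vartheta(t-t')\chi_0(\D)q\,dt\le-\gamma$. As in (\ref{test}), $\Delta$ reaches $\gamma/\|\chi_0(-\D)\vartheta\|_1$ in $[t',t'+\tau]$. This level depends neither on the protocol nor on $t'$, so Definition \ref{def1} fails.
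\end{proof}

\begin{cor}\label{cor1}
Let every $\U_i$ be the ball $\{|u|\le\bar u\}$ and every $\Omega_i$ the ball $\{|\omega|\le\bar\omega\}$. In the following two cases, the formation is robustly reachable if $\bar u>u_*$ and is not if $\bar u<u_*$.
\begin{itemize}
\item[(i)] $G$ is strongly connected, and $u_*=\bar\omega+\limsup_{t\to\infty}\rad(g(t))$.
\item[(ii)] $G$ has a spanning tree but is not strongly connected, $g\equiv0$, and $u_*=2\bar\omega$.
\end{itemize}
\end{cor}

\begin{proof}
Part (i) combines (\ref{balls}) with Theorems \ref{thm1} and \ref{thm2}. In part (ii), both margins in Theorem \ref{thm4} equal $\max_{|v|\le\bar u}(\bar u-2\bar\omega-|v|)=\bar u-2\bar\omega$.
\end{proof}

\section{Formation center functions}\label{section5}

This section determines which common motion the protocol selects. No agent knows the set $\mathcal A(d(t))$, since it depends on all disturbances and all input sets. Nevertheless, the network selects a definite point of it. For $t\ge t_0$ define
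\begin{equation}\label{astar}
a^*(t)=\Proj_{\mathcal A(d(t))}\Big(\sum_i\pi_id_i(t)\Big),\qquad u_i^*(t)=a^*(t)-d_i(t).
\end{equation}
The sum $\sum_i\pi_i|a-d_i|^2$ differs from $|a-\sum_i\pi_id_i|^2$ by a term independent of $a$. Hence $u^*(t)$ minimizes $\sum_i\pi_i|u_i|^2$ among all admissible inputs that make the vectors $u_i+d_i(t)$ equal.

\begin{thm}\label{thm5}
In the setting of Theorem \ref{thm2}, fix $\kappa$ and let $\ell$ be any integer satisfying (\ref{design}). Put $\osc(\tau)=\sup_{|t-t'|\le\tau}\max_i|d_i(t)-d_i(t')|$. There is a constant $A$, independent of $\ell$ and of the disturbance, such that
\begin{equation}\label{energy}
\limsup_{t\to\infty}\int_t^{t+1}\sum_i\pi_i|u_i-u_i^*|^2\,ds\le A\big(\ell^{-1/2}+\osc(\ell^{-1/2})\big).
\end{equation}
The formation center function satisfies
\begin{equation}\label{center}
\ddot c=\alpha_pc+\alpha_v\dot c+a^*(t)+\varrho(t),
\end{equation}
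where $\limsup_{t\to\infty}\int_t^{t+1}|\varrho|^2\,ds$ obeys the same bound. For uniformly continuous disturbances the bound tends to zero as $\ell\to\infty$.
\end{thm}

\begin{proof}
Firstly, fix $d$ with $m(d)\ge\mu$. On the subspace $\sum_i\pi_ix_i=0$ consider
\[
F(x)=\sum_i\pi_i\Big[\max_{v\in\U_i}\big(\ip{x_i}v-|v|^2/2\big)+\ip{x_i}{d_i}\Big].
\]
Its gradient in $x_i$ is $\pi_i(\Proj_{\U_i}(x_i)+d_i)$. We have $F(0)\le0$, and (\ref{margin}) gives $F(x)\ge\mu\sum_i\pi_i|x_i|-R^2/2$. So $F$ has a minimizer $\zeta^*$, and
\begin{equation}\label{dual}
\sum_i\pi_i\zeta_i^*=0,\qquad \sum_i\pi_i|\zeta_i^*|\le R^2/(2\mu).
\end{equation}
By stationarity, $\Proj_{\U_i}(\zeta_i^*)+d_i$ is the same vector $a\in\mathcal A(d)$ for all $i$. For any $a'\in\mathcal A(d)$, the characterization of projections gives $\ip{\zeta_i^*+d_i-a}{a'-a}\le0$. Averaging with the weights $\pi_i$ shows that $a=a^*$. Thus $u_i^*=\Proj_{\U_i}(\zeta_i^*)$.

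Every projection onto a closed convex set satisfies
\begin{equation}\label{firm}
|\Proj x-\Proj x'|^2\le\ip{x-x'}{\Proj x-\Proj x'}.
\end{equation}
Apply this to the vectors $\zeta_i^*$ at two times $t,t'\ge t_0$. The terms with $a^*$ cancel by (\ref{dual}), and we obtain
\begin{equation}\label{ustar}
\sum_i\pi_i|u_i^*(t)-u_i^*(t')|^2\le(R^2/\mu)\osc(|t-t'|).
\end{equation}

Next, put $J=\lceil\sqrt\ell\,\rceil$ and $\tau=1/J\ge1/\ell$. Take $I=[t_1,t_1+\tau]$ with $t_1$ large, and freeze $\zeta^*$, $u^*$ and $a^*$ at their values at $t_1$. In the notation of Lemma \ref{lem5}, on $I$ we have $\zeta_i=\rho_i-y_i$ and
\[
u_i-u_i^*=\psi_i-a^*-\theta_i,\qquad \theta_i=d_i(t)-d_i(t_1)+K\varphi_i .
\]
In the rest of the proof, $A$ denotes constants independent of $\ell$ and of the disturbance. By (\ref{estimate}), $|\theta_i|\le\osc(\tau)+A/\ell$ once $t_1$ is large. From (\ref{firm}) and $\sum_i\pi_iy_i=\sum_i\pi_i\zeta_i^*=0$,
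\[
\sum_i\pi_i|u_i-u_i^*|^2\le\sum_i\pi_i\Big[\ip{\rho_i}{u_i-u_i^*}-\ip{y_i}{\psi_i}-\ip{\zeta_i^*}{\psi_i-\bar\psi}+\ip{y_i+\zeta_i^*}{\theta_i}\Big].
\]
Integrate over $I$, noting that $Y\le A\tau$ by (\ref{Ybound}). The first term contributes at most $A/\ell$ by (\ref{Ybound}). So does the second, by (\ref{passive}), and so does the third, by (\ref{cancel}) and (\ref{dual}). The fourth contributes at most $A\tau(\osc(\tau)+1/\ell)$.

Now use (\ref{ustar}) to replace the frozen $u^*$ by $u^*(t)$, and add the bounds over $J$ consecutive intervals. The integral over a unit interval is at most $A(J/\ell+\osc(1/J))$, which proves (\ref{energy}). By (\ref{decomp}), equation (\ref{center}) holds with $\varrho=\sum_i\pi_i(u_i-u_i^*)$, and Jensen's inequality gives the bound on $\varrho$.
\end{proof}

When the weighted mean of the $d_i$ lies in $\mathcal A(d(t))$, it is this mean that drives the center. When some agent cannot match the mean, the whole formation yields to it by the smallest possible amount.

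\section{Illustrative examples}\label{section6}

The examples in this section are worked out analytically. The input and disturbance sets are balls of radii $\bar u$ and $\bar\omega$ centered at the origin.

\begin{ex}\label{ex1}
Consider the rotating hexagon of \cite{source}, with $N=6$, $n=3$, $\alpha_p=-0.01$, $\alpha_v=0$ and
\[
f_i(t)=3(\sin\theta_i,\ \cos\theta_i,\ -\sin\theta_i),\qquad \theta_i=t+(i-1)\pi/3 .
\]
Here $g_i=-0.99f_i$ and $g_{i+3}=-g_i$, so $\rad(g(t))=2.97\max_i(1+\sin^2\theta_i)^{1/2}$. By Corollary \ref{cor1}, the threshold on every strongly connected digraph is
\[
u_*=\bar\omega+2.97\sqrt2\approx\bar\omega+4.20 .
\]
Above it, one relative position sensor per agent, arranged in a directed ring, is enough. Below it, full information and central coordination do not help.
\end{ex}

\begin{ex}\label{ex2}
Take $N\ge3$ double integrators in the plane, with $f=0$, on the directed ring $e_i=\xi_i-\xi_{i-1}$ (indices modulo $N$). The threshold is $u_*=\bar\omega$. Compare this with the saturated proportional-derivative law
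\[
u_i=\Proj_{\U_i}(-k_pe_i-k_v\dot e_i),\qquad k_p\ge0,\quad k_v>0 .
\]
Identify the plane with $\mathbb C$, put $\varsigma=\exp(2\pi\ii/N)$, and consider motions $\xi_i=\varsigma^iP(t)$. Then $e_i=\lambda\xi_i$, where $\lambda=1-\varsigma^{-1}$ and $\re\lambda/|\lambda|=\sin(\pi/N)$. Let $Z=k_pP+k_v\dot P$, and apply the disturbances $\omega_i=\varsigma^i\bar\omega Z/|Z|$, which preserve this form of the motion. The input $u_i$ is a nonpositive multiple of $\varsigma^i\lambda Z$ and has norm at most $\bar u$. Hence $\ip Z{\ddot P}\ge\gamma|Z|$ with $\gamma=\bar\omega-\bar u\sin(\pi/N)$. If $\gamma>0$, the function $V=|Z|^2-k_p^2|P|^2$ satisfies, as long as it is positive,
\[
\tfrac12\dot V=k_pk_v|\dot P|^2+k_v\ip Z{\ddot P}\ge k_v\gamma\sqrt V .
\]
Starting from $P=0$ and an arbitrarily small $\dot P\ne0$, the formation error therefore diverges. Whatever its gains, this law needs $\bar u\ge\bar\omega/\sin(\pi/N)$. For $N=100$ this is more than $31$ times the threshold.
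\end{ex}

\begin{ex}\label{ex3}
On the same ring let $\bar\omega<\bar u\le2\bar\omega$, and fix an agent $i$. The disturbances $\omega_{i-1}=-u_{i-1}/2$ and $\omega_i=u_{i-1}/2$ are admissible and give $\ddot e_i=u_i$. The only measurement of agent $i$ is then unaffected by anything the other agents do, so no message can reach it through their motion. Theorems \ref{thm2} and \ref{thm3} show that the formation is reached nevertheless.
\end{ex}

\section{Conclusions}\label{section7}

Robust time-varying formation was studied for second-order agents with no exponentially unstable mode, compact convex input sets and bounded measurable disturbances. On strongly connected digraphs, reachability is decided by the sign of one graph-independent margin. If the margin is negative, no controller succeeds. If it is positive, a bank of ESOs driven by noise-free relative positions succeeds without communication, and a scheduled version does so globally and asymptotically. The threshold for single-root digraphs and the dynamics of the formation center were also obtained. The case of zero margin is not decided here. For digraphs that have several roots and are not strongly connected, the two conditions of Theorem \ref{thm4} can differ outside the setting of Corollary \ref{cor1}. The least bandwidth needed near the threshold, and the accuracy attainable there with noisy sensors, also remain open.

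\end{document}
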